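# Error Propagation in SGD-based Leave-One-Out Influence: A Stretched-Exponential Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-based influence estimators predict the effect of deleting a training example by linearizing a recorded SGD run. For non-convex losses their error bounds grow like $e^{CA}$, where $A$ is the sum of the learning rates. With $n$ examples, these bounds become vacuous once $A$ exceeds order $\log n$. We show that for analytic losses the typical growth is at most $\exp(A^{3/4+o(1)})$, and that the exponent $3/4$ is sharp. The result covers gradient descent and small-step multi-epoch SGD in any order, with no convexity, convergence or stability assumption. It follows from a dimension-free covering theorem, whose exponent is a number of *phases* computable from the recorded run. With a polynomially small random perturbation of training, SGD-IE and ACC-SGD-IE are accurate for all examples up to $A=(\log n)^{4/3-o(1)}$, and both can fail at $A=(\log n)^{4/3+o(1)}$. Randomizing the weights of a vanishing fraction of the examples gives leave-one-out stability over the same horizon in any dimension.

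## I. Introduction

Leave-one-out (LOO) influence is the change in a trained model caused by deleting one training example. It underlies data cleansing and attribution, and its size controls generalization. Exact evaluation takes one retraining run per example, so it is usually estimated from a single run.

Influence functions give such estimates near the optimum of a strongly convex objective [1]. Hara et al. [2] avoided convexity by differentiating through the updates, obtaining the SGD-Influence Estimator (SGD-IE). Shi et al. [3] showed that SGD-IE omits an interaction between repeated deletions, and restored it in ACC-SGD-IE. Their correction removes one local source of error. The remaining error is still amplified by later training, and their closed-form bounds for both estimators contain $e^{2\Lambda A}$, where $\Lambda$ bounds the Hessians. Exponential growth also limits the standard stability analysis of non-convex SGD [4].

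In the worst case this growth is real: a run balanced on a saddle point amplifies perturbations exponentially. Such a run is exceptional, however. For *most* runs to be sensitive, training must repeatedly stretch and fold parameter space. We prove that an analytic gradient system can fold only a limited number of times while it stays in one place. To fold again it must move, and moving uses up a finite supply of training loss.

We study three questions: *Which feature of a recorded run controls the amplification of deletion errors? For how long do trajectory-based estimators remain accurate without convexity? Can that horizon be improved?* We make four contributions.

- ❶ ***A covering theorem for training runs.*** In any analytic one-parameter family, the runs with at most $K$ phases fall into $A^{CK}$ pieces, on each of which the whole trajectory is a bounded holomorphic function. For non-negative losses, $K=O(A^{3/4})$ (Section IV).
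- ❷ ***Non-convex error bounds.*** With small additive noise, $A^{CK}$ replaces the exponential factor for SGD-IE and ACC-SGD-IE, for all examples simultaneously (Section V-A).
- ❸ ***Dimension-free stability.*** Randomizing the weights of $q$ examples bounds the mean LOO displacement by $\exp(CA^{3/4}\log A)/\sqrt q$ (Section V-B).
- ❹ ***A matching lower bound.*** On an explicit analytic loss, both estimates grow like $\exp(cA^{3/4}/\sqrt{\log A})/n$ while the true displacement stays bounded (Section V-C).

## II. Related Work

### A. Influence Estimators and Their Guarantees

Differentiation through training is the basis of SGD-IE [2] and MAGIC [5]. Propagation with the Hessian of the retained data appears in iterative approximate cross-validation [6] and in ACC-SGD-IE [3]. Deng et al. [7] examine the error sources of trajectory-based attribution. Sharp accuracy results exist for convex problems [8]. For general models, Gunn [9] predicts deletions under an assumed decay of the Taylor coefficients of the training map. Unrolled derivatives are also known to explode on chaotic systems [10]. We derive bounds on Taylor coefficients from the gradient structure of training.

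### B. Sensitivity of Non-Convex Training

Pathwise stability bounds grow exponentially with $A$ [4], at a smaller rate under weak convexity [11]. Langevin noise gives better bounds for the *distribution* of the output [12], but these do not control coupled trajectories or their derivatives. Saddle-escape results [13] limit the time near a strict saddle to a multiple of $\log(1/\sigma)$ at noise level $\sigma$. Inserted into a product of Jacobian norms, they lose a power of $1/\sigma$ at every saddle. Our sensitivity bound loses $1/\sigma$ once for the entire run.

Repeatedly subdividing a curve into charts is Yomdin's method [14]. For general analytic maps, the local entropy at scale $r$ is $O(\log|\log r|/|\log r|)$ [15], [16]. This decays too slowly to give a power saving in the exponent. Our new ingredient is a dimension-free area estimate that uses the symmetry of the Hessian (Lemma B.1). It draws on logarithmic convexity for self-adjoint evolutions [17], Hartogs-type extension and the Bochner identity. The Gaussian rotation in Appendix D is the Maurey–Pisier device [18].

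## III. Preliminaries

Let $z_1,\dots,z_n$ be the training examples, with losses $L(z_j,\theta)$, gradients $g$ and Hessians $H$, where $\theta\in\mathbb R^p$. Example $j$ has weight $w_j$, equal to $1$ unless stated otherwise. The training objective is $F_w=\frac1n\sum_jw_jL(z_j,\cdot)$.

### A. SGD and SGD-Influence

Training lasts $T$ epochs. Each epoch splits the data into $B$ batches of size $M=n/B$. The schedule is fixed but arbitrary, and may differ between epochs. A batch $Z$ produces the update
$$\theta\leftarrow\theta-\frac{\alpha}{M}\sum_{j\in Z}w_j\,g(z_j,\theta).$$
The step budget is $a=\alpha B$ per epoch and $A=aT$ in total. Put $\nu=0$ for full-batch training and $\nu=a$ otherwise.

At the end of epoch $t$ we also subtract $a\zeta_t$, where $\zeta_t$ is an optional small perturbation called the *dither*. Write $\theta_t$ for the parameters after $t$ epochs.

As in [3], the counterfactual run sets $w_k=0$ and keeps the initialization, schedule, denominators and random choices, including the dither. The *SGD-Influence* $\Delta\theta_k$ is its final parameter vector minus $\theta_T$.

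### B. SGD-Influence Estimators

Let $U_i$ be the Jacobian of the recorded update $i$, taken at the parameters $\theta^i$, and let $\iota_i^k$ indicate that its batch contains $k$. Set
$$\Gamma_{k,i}=\iota_i^k\frac\alpha M g(z_k,\theta^i),\qquad V_i^k=U_i+\iota_i^k\frac\alpha M H(z_k,\theta^i).$$
Starting from zero, SGD-IE iterates $\widehat\Delta\leftarrow U_i\widehat\Delta+\Gamma_{k,i}$, and ACC-SGD-IE iterates $\widetilde\Delta\leftarrow V_i^k\widetilde\Delta+\Gamma_{k,i}$. Their final errors are $E_k=\widehat\Delta-\Delta\theta_k$ and $\widetilde E_k=\widetilde\Delta-\Delta\theta_k$.

**Assumption 1.** There are a closed set $\Theta\subseteq\mathbb R^p$ and constants $\rho,G>0$ such that each loss extends holomorphically to
$$\Theta_\rho=\{\theta\in\mathbb C^p:\operatorname{dist}(\theta,\Theta)<\rho\},$$
with $\|g(z_j,\cdot)\|\le G$ there.

Networks built from real-analytic operations, such as tanh, GELU and softmax, satisfy this on every compact $\Theta$ for some $\rho,G$.

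Constants $C,c,a_0$ depend only on $\rho$ and $G$, and on $F_0$ and $\gamma$ where those are fixed. Throughout, $A\ge2$, $a\le a_0$, $|w_j|\le4$ and $\|\zeta_t\|\le4$. A run *stays in* $\Theta$ if $\theta_0,\dots,\theta_T\in\Theta$.

## IV. Phases of a Training Run

The part of a run between epochs $t<t'$ is a **phase** if
$$a(t'-t)\Big(\max_{t\le u\le t'}\|\theta_u-\theta_t\|+\nu\Big)\le1 .$$
Let $K$ be the least number of consecutive phases that make up the run. It depends only on the recorded checkpoints. A phase may be long if the parameters barely move, whatever the curvature. For example, in full-batch training a plateau approached and left at an exponential rate contributes $O(\log^*A)$ phases, where $\log^*$ is the iterated logarithm.

**Proposition IV.1 (Number of phases).** *Suppose the run stays in $\Theta$, $F_w\ge0$ on $\Theta$, and $F_w(\theta_0)\le F_0$. With $\omega=\nu+\max_t\|\zeta_t\|$,*
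$$K\le1+C\big(F_0^{1/4}A^{3/4}+A\sqrt\omega\big).$$

Thus $K=O(A^{3/4})$ when $\omega=O(A^{-1/2})$.

An *analytic family* of runs is given by weights $w(s)$, dither $\zeta_t(s)$ and initialization $\theta_0(s)$. These are holomorphic on $\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<1\}$ and real for real $s$, and $|w_j(s)|$, $\|\zeta_t(s)\|$ and $\|\theta_0(s)-\theta_0(0)\|$ are at most $4$.

A *chart* is a closed disc $\bar D(x,\varrho)$ with real centre, near which every $\theta_t(s)$ is holomorphic, and on which each of them varies by at most $1$. Its *core* is the interval $[x-\varrho/8,x+\varrho/8]$.

**Theorem IV.2 (Covering theorem).** *Under Assumption 1, consider any analytic family and any $K\ge1$. Let $X_K$ be the set of $s\in[0,1]$ whose run stays in $\Theta$ and has at most $K$ phases. Then $X_K$ is covered by the cores of at most*
$$\boxed{\ \mathcal N_K=A^{CK}\ }$$
*charts. In particular, $\int_{X_K}\|\partial_s\theta_T\|\,ds\le\mathcal N_K$.*

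**Interpretation.** The theorem is deterministic and does not involve $n$ or $p$. Suppose $s$ is the weight of a data source, and there is no dither. Outside a set of weights of measure $\delta$, a run in $X_K$ has unrolled derivative at most $\mathcal N_K/\delta$. Runs with exponentially large derivatives may exist, but they occupy a correspondingly small set.

## V. Error Analysis and Comparison

### A. Error Bounds for Non-Convex Training

A small dither makes the recorded run typical for any fixed dataset.

**Theorem V.1 (Non-convex error bounds).** *Let Assumption 1 hold and $0<\delta<1$. Let the $\zeta_t\sim N(0,\sigma^2I/p)$ be independent, with $0<\sigma\le1/(3\sqrt{\log(4T/\delta)})$. With probability at least $1-\delta$ the following holds. If the recorded run stays in $\Theta$, has $K$ phases, and*
$$P:=\frac{A^{CK}\sqrt{pT}}{\sigma\delta}\le n,$$
*then for every $k$,*
$$\boxed{\ \|\Delta\theta_k\|\le\frac Pn,\qquad \max\{\|E_k\|,\|\widetilde E_k\|\}\le\frac{P^2}{n^2}.\ }$$

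**Corollary V.2 (Accuracy horizon).** *Fix $F_0$ and $0<\gamma<1/6$. Suppose also that the losses are non-negative on $\Theta$, $F_w(\theta_0)\le F_0$, $\nu\le A^{-1/2}$, $\sigma=n^{-\gamma}$ and $pT\le n^{1-6\gamma}$. If $n$ is large and*
$$A\le c\,(\log n/\log\log n)^{4/3},$$
*then with probability at least $1-2n^{-\gamma}$, either the recorded run leaves $\Theta$, or both estimators have error at most $n^{-1-\gamma}$ for every example.*

**Interpretation.** The closed-form bounds of [3] are vacuous beyond $A=O(\log n)$. Here the error is negligible on the scale $1/n$ of a single deletion, for a horizon that is longer by a power of $\log n$. For runs with few phases the horizon is much longer, and it is polynomial in $n$ when $K$ is bounded. Nothing is assumed about the counterfactual trajectories.

### B. Dimension-Free Stability

Additive noise introduces a factor $\sqrt p$. Random weights avoid it.

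**Theorem V.3 (Average LOO displacement).** *Let Assumption 1 hold with $\Theta=\mathbb R^p$. Suppose the losses are non-negative, their mean at $\theta_0$ is at most $F_0$, and $\nu\le A^{-1/2}$. Use no dither. Give a uniformly random set of $q$ examples the weights $1+\cos\phi_j$, with independent uniform angles $\phi_j$, and give the others weight $1$. Then*
$$\frac1n\sum_{k=1}^n\mathbb E\|\Delta\theta_k\|\le\frac{\exp(CA^{3/4}\log A)}{\sqrt q}.$$

**Interpretation.** Even for $q=n^{0.01}$, the bound tends to zero up to a horizon of order $(\log n/\log\log n)^{4/3}$. For i.i.d. examples the $k$-th counterfactual run is independent of $z_k$, so the expected generalization gap is at most $2G$ times this bound.

### C. Sharpness

**Theorem V.4 (Lower bound).** *Let $a\le1/2$, let $A=aT$ be sufficiently large, and let $n\ge A^3$. There is a full-batch problem in dimension $p\le A$ that satisfies Assumption 1 with absolute constants, has non-negative losses on $\Theta$, and has $F_w(\theta_0)\le4$, with the following property. For every dither with $\max_t\|\zeta_t\|\le e^{-2\sqrt A\log A}$, the run stays in $\Theta$, $\|\Delta\theta_1\|\le1$, and*
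$$\boxed{\ \min\{\|E_1\|,\|\widetilde E_1\|\}\ge\frac1n\exp\Big(\frac{cA^{3/4}}{\sqrt{\log A}}\Big)-1.\ }$$

**Interpretation.** Take $a$ constant and $A\approx C(\log n)^{4/3}(\log\log n)^{2/3}$. The dither of Corollary V.2 satisfies the hypothesis with probability tending to one, and both errors diverge. The accuracy horizon is therefore $(\log n)^{4/3+o(1)}$.

Two short examples explain the hypotheses of the upper bounds.

*Some randomization is necessary.* Let the objective be $2+\cos\theta$, with $L(z_1,\theta)=1+\sin\theta$, $\theta_0=0$ and no dither. The full-batch run is stationary, so $K=1$. Yet SGD-IE equals $((1+a)^T-1)/n$.

*A Lipschitz Hessian does not suffice for the length bound in Theorem IV.2.* Let
$$F(x,y)=3+\cos y-\epsilon^3\sin y\,\sin(x/\epsilon),\qquad \theta_0(s)=(s,0).$$
Its first three derivatives are bounded uniformly in $\epsilon\le1$. Where $\cos(s/\epsilon)=0$, the coordinate $x$ stays fixed, and $|y|$ passes $1$ within budget $O(\log(1/\epsilon))$. The sign of $y$ alternates between consecutive such points. With $\epsilon=e^{-cA}$, the curve $s\mapsto\theta_T(s)$ has exponential length.

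## VI. Limitations and Discussion

The upper and lower bounds differ by a factor $(\log A)^{3/2}$ in the exponent. The constants are not optimized, so the results describe growth rates and are not practical error bars.

The budget of one epoch must be small. For mini-batches, the unconditional exponent $3/4$ requires $T\ge A^{3/2}$ epochs. ReLU networks, momentum and Adam are not covered. Theorem V.1 is informative only when $p$ is smaller than $n^2$, while Theorem V.3 bounds displacements but not estimation errors. Finally, our bounds do not rank SGD-IE against ACC-SGD-IE. They concern the amplification common to both.

## VII. Conclusions and Future Work

For analytic losses, the typical amplification of a deletion is governed by the number of phases in the run. A finite initial loss permits only $O(A^{3/4})$ phases, and this exponent is attained. Open problems include removing the logarithmic gap, treating random batches with a large budget per epoch, and deciding whether the randomness of i.i.d. data can replace dither and random weights.

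## Appendix

- Appendix A records estimates for one epoch and counts phases.
- Appendix B proves the area estimate and a local covering lemma.
- Appendix C proves the covering theorem.
- Appendix D derives the influence bounds.
- Appendix E constructs the lower bound.

## Appendix A. Epoch Maps and the Number of Phases

Cauchy's estimates bound the second and third derivatives of each loss on $\Theta_{3\rho/4}$, independently of $p$. An epoch started in $\Theta_{\rho/2}$ moves by at most $Ca$. For small $a_0$, its map $\Psi_t$ is therefore holomorphic on $\Theta_{\rho/2}$. Expanding the composition of its $B$ updates gives
$$\Psi_t(\theta)=\theta-a\nabla F_w(\theta)-a\zeta_t+O(a\nu),\qquad D\Psi_t(\theta)=I-a\nabla^2F_w(\theta)+O(a\nu).\tag{1}$$
In an analytic family, Cauchy's estimate also gives $\|\partial_s\Psi_t\|\le Ca$ within distance $1/2$ of $[0,1]$.

**Proof of Proposition IV.1.**

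*Step 1: Bound the path length.* Write $d_t=\theta_{t+1}-\theta_t=-a(\nabla F_w(\theta_t)+e_t)$, where $\|e_t\|\le C\omega$. Then
$$F_w(\theta_{t+1})-F_w(\theta_t)\le-\frac{\|d_t\|^2}a-\langle e_t,d_t\rangle+C\|d_t\|^2\le-\frac{\|d_t\|^2}{2a}+a\|e_t\|^2 .$$
Summing and applying Cauchy–Schwarz gives $\ell:=\sum_t\|d_t\|\le\sqrt{2AF_0}+CA\omega$.

*Step 2: Choose phases greedily.* A single epoch is always a phase. Take successive phases of maximal length, and extend each one except the last by one epoch. The extended stretch has budget $\tau_j$ and path length $\ell_j$ with $\tau_j(\ell_j+\nu)>1$. Hence $\sqrt{\tau_j\ell_j}+\tau_j\nu>1$. Each epoch is used at most twice, so $K-1\le2\sqrt{A\ell}+2A\nu$. Insert Step 1. ∎

## Appendix B. An Area Estimate for Nearly Symmetric Dynamics

Constants in this appendix are absolute. Let $S$ be real symmetric with $\|S\|\le1/10$. Let $m\ge1$, $U=e^S$ and $\beta=m\|S\|$. Let $y_0(s)$ and $f_t(y,s)$ be holomorphic for $\|y\|<10$ and $s$ near the closed unit disc. For $|s|\le1$, assume
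$$\|y_0\|\le1,\qquad\|f_t\|\le\varepsilon/m .$$
Define $y_{t+1}=Uy_t+f_t(y_t,s)$ as long as $\|y_t\|<10$, and consider the open set
$$\Omega=\{|s|<1/2:\ \|y_t(s)\|<10\text{ for all }t\le m,\ \|y_m(s)\|<2\}.$$

**Lemma B.1 (Area estimate).** *For a sufficiently small absolute $\varepsilon$, we have $\|y_t\|\le3$ and $\|y_m'\|\le Ce^\beta$ on $\Omega$, and*
$$\int_\Omega\|y_m'(s)\|^2\,d^2s\le C(1+\beta).$$

The pointwise bound is exponential in $\beta$, while the integral is linear. The proof stops each trajectory at a time that depends superharmonically on $s$.

**Proof.**

*Step 1: Pointwise bounds.* Fix $s\in\Omega$. On the spectral subspace where $S\le0$, solve the recursion forward from time $0$. This component of $y_t$ has norm at most $1+\varepsilon$. On the orthogonal complement, solve backward from time $m$, obtaining the bound $2+\varepsilon$. Hence $\|y_t\|\le3$.

Cauchy's estimates now give $\|y_0'\|\le2$, $\|D_yf_t\|\le\varepsilon/m$ and $\|\partial_sf_t\|\le2\varepsilon/m$. Differentiating the recursion yields $\|y_m'\|\le Ce^\beta$.

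*Step 2: Interpolate time.* Choose a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$, with $|\chi'|\le2$. For $u\in[t,t+1]$ put
$$Y(u,s)=e^{(u-t)S}\big(y_t+\chi(u-t)U^{-1}f_t(y_t,s)\big).$$
Wherever it is defined, $Y$ is smooth in $u$ and holomorphic in $s$, and
$$\partial_uY=SY+f,\qquad\|f\|\le\eta:=3\varepsilon/m .$$
By Step 1, $\|Y\|\le4$ on $[0,m]\times\Omega$.

*Step 3: Choose the stopping time.* Fix a non-empty compact $E\subset\Omega$. Take a finite union of closed discs $E_1\subset\Omega$ whose interior contains $E$. Solve the Dirichlet problem with value $m$ on $E_1$ and value $0$ on the unit circle. The solution is superharmonic. Convolve it near $E_1$ with a narrow radial mollifier, which leaves it unchanged away from $E_1$.

We obtain a smooth superharmonic function $0\le\varphi\le m$. It equals $m$ near $E$ and vanishes on the unit circle. The measure $\mu=-\Delta\varphi/2\pi$ is supported in $\Omega$, and
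$$\varphi(s)=\int\mathsf G(s,x)\,d\mu(x),\qquad \mathsf G(s,x)=\log\Big|\frac{1-s\bar x}{s-x}\Big|.$$
Since $\mathsf G(0,x)\ge\log2$ for $|x|\le1/2$, the mass of $\mu$ is at most $Cm$.

Write $\partial,\bar\partial$ for the Wirtinger derivatives. For $|x|\le1/2$ and $|s|\le1$,
$$|\partial_s\mathsf G(s,x)|\le\frac1{|s-x|},\qquad\int_{|z|<1}\frac{d^2z}{|z-x||z-s|}\le C\log\frac4{|s-x|}\le C(1+\mathsf G(s,x)).$$
Integrating against $\mu$ gives
$$\sup_{|s|\le1}\int_{|z|<1}\frac{|\partial\varphi(z)|}{|z-s|}\,d^2z\le Cm.\tag{2}$$

*Step 4: A Bochner identity.* Suppose for now that $y(s)=Y(\varphi(s),s)$ is defined on the closed disc and $\|y\|\le6$. Set
$$\mathcal D=\partial+(\partial\varphi)S,\qquad\bar{\mathcal D}=\bar\partial-(\bar\partial\varphi)S .$$
Then $h:=\bar{\mathcal D}y=(\bar\partial\varphi)f$, so $\|h\|\le\eta|\partial\varphi|$. Take the Hermitian product to be linear in its first argument. Because $S$ is symmetric, smooth vector functions $v,v'$ satisfy
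$$\partial\langle v,v'\rangle=\langle\mathcal Dv,v'\rangle+\langle v,\bar{\mathcal D}v'\rangle,\qquad\bar\partial\langle v,v'\rangle=\langle\bar{\mathcal D}v,v'\rangle+\langle v,\mathcal Dv'\rangle .$$
Also $\bar{\mathcal D}\mathcal D-\mathcal D\bar{\mathcal D}=2(\partial\bar\partial\varphi)S$ and $\langle\mathcal Dh,y\rangle=\partial\langle h,y\rangle-\|h\|^2$. These identities give
$$\partial\bar\partial\|y\|^2=\|\mathcal Dy\|^2+2(\partial\bar\partial\varphi)\langle Sy,y\rangle-\|h\|^2+2\operatorname{Re}\partial\langle h,y\rangle .$$
Define
$$V(s)=\frac1\pi\int_{|z|<1}\frac{\langle h,y\rangle(z)}{s-z}\,d^2z,\qquad W=\|y\|^2+\tfrac12\eta^2\varphi^2-2\operatorname{Re}V .$$
The function $V$ is continuous on the closed disc and smooth inside, with $\bar\partial V=\langle h,y\rangle$. By (2), $|W-\|y\|^2|\le C\varepsilon$. Since $\partial\bar\partial(\varphi^2/2)=|\partial\varphi|^2+\varphi\,\partial\bar\partial\varphi$,
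$$\partial\bar\partial W\ge\|\mathcal Dy\|^2-|\partial\bar\partial\varphi|\,(72\|S\|+\eta^2m).\tag{3}$$
Thus $W$ is subharmonic off the support of $\mu$. On that support and on the unit circle, $\|y\|\le4$. The maximum principle gives $\|y\|^2\le16+C\varepsilon\le25$ everywhere.

*Step 5: Remove the provisional assumption.* Step 4 applies equally to $\kappa\varphi$ for $\kappa\in[0,1]$. Consider the set of $\kappa$ for which $Y$ is defined, with norm at most $5$, on
$$\{(u,s):|s|\le1,\ 0\le u\le\kappa\varphi(s)\}.$$
This set contains $0$ and is closed. By compactness, the bound $6$ persists when $\kappa$ is increased slightly. Step 4, applied to every smaller multiple of $\varphi$, improves it to $5$. The set is therefore also open, and it contains $1$.

*Step 6: Integrate.* Multiply (3) by a fixed non-negative smooth cutoff that is supported in the open unit disc and equals $1$ on $|s|\le1/2$. Move $\partial\bar\partial$ onto the cutoff and use $|W|\le C$. Near $E$ we have $\mathcal Dy=y_m'$, so
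$$\int_E\|y_m'\|^2\le C+Cm(\|S\|+\eta^2m)\le C(1+\beta).$$
Exhaust $\Omega$ by compact sets $E$. ∎

The next lemma uses Lelong's theorem [19, §15]: a closed one-dimensional analytic subset of a complex ball of radius $b$ that passes through the centre has area at least $\pi b^2$.

**Lemma B.2 (Local covering).** *Let $0<b\le1/4$, and let $X$ be the set of $x\in[-1/8,1/8]$ with $\|y_t(x)\|\le1$ for all $t\le m$. Then $X$ is covered by the cores of at most*
$$Cb^{-2}(1+\beta)\big(1+\beta+\log(1/b)\big)$$
*closed discs $\bar D(x,\varrho)\subset\Omega$ with $x\in X$, on each of which $\|y_m-y_m(x)\|\le2b$.*

**Proof.**

*Step 1: Select the discs.* For $x\in X$, let $\varrho(x)$ be the largest power of two $\varrho\le1/8$ with
$$\int_{\Omega\cap D(x,2\varrho)}\|y_m'\|^2\le\pi b^2/10.\tag{4}$$
The pointwise bound in Lemma B.1 gives $\varrho(x)\ge cbe^{-\beta}$. So at most $C(1+\beta+\log(1/b))$ radii occur.

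For each radius $\varrho$, select a maximal $\varrho/8$-separated subset of $\{x:\varrho(x)=\varrho\}$. The resulting cores cover $X$. For $\varrho=1/8$ there are at most $C$ selected points. For smaller $\varrho$, the discs $D(x,4\varrho)$ have bounded overlap, and each carries integral greater than $\pi b^2/10$. By Lemma B.1 there are at most $C(1+\beta)/b^2$ of them.

*Step 2: Small area gives small oscillation.* Fix $x\in X$ and $\varrho=\varrho(x)$. Let
$$\Sigma=\{s_1\in\Omega\cap\bar D(x,\varrho):\|y_m(s_1)-y_m(x)\|\le2b\}.$$
Since $\|y_t\|\le3$ on $\Omega$, any limit point of $\Omega$ in $|s|<1/2$ at which $\|y_m\|$ has limit below $2$ belongs to $\Omega$. In particular, $\Sigma$ is closed.

For $s_1\in\Sigma$ we have $\|y_m(s_1)\|+b<2$. The same observation shows that the curve
$$\Omega\ni s\mapsto\big(b(s-s_1)/\varrho,\ y_m(s)-y_m(s_1)\big)$$
meets the open ball of radius $b$ in a closed analytic subset. Let $N(s_1)\subset D(s_1,\varrho)$ be the corresponding set of parameters. Lelong's theorem gives
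$$\int_{N(s_1)}\big(b^2/\varrho^2+\|y_m'\|^2\big)\ge\pi b^2 .$$
By (4), $N(s_1)$ has area at least $0.9\pi\varrho^2$. The union of $D(x,\varrho)$ and $D(s_1,\varrho)$ has area less than $1.7\pi\varrho^2$, so $N(x)$ meets $N(s_1)$. Hence $\|y_m(s_1)-y_m(x)\|<2b$ strictly. Thus $\Sigma$ is also relatively open, and it equals $\bar D(x,\varrho)$. ∎

## Appendix C. Proof of the Covering Theorem

*Step 1: Refine phases into quiet windows.* Let $c_1$ be a small constant, fixed in Step 2. Call a window $[t,t']$ of budget $\tau=a(t'-t)$ *quiet* for a run if
$$\tau\nu\le c_1,\qquad\max_{t\le u\le t'}\|\theta_u-\theta_t\|\le r/4,\qquad\text{where } r=\frac{c_1}{1+\tau}.$$
Place grid points every $\lfloor a_0/a\rfloor$ epochs and at $T$. There are at most $CA$ of them. If $a_0$ is small compared with $c_1$, every grid cell is quiet for a run in $\Theta$.

Cut each phase into $q_0$ time intervals of equal length. The grid cells inside one such interval form a window whose budget $\tau$ and displacement $d$ satisfy $\tau(d+\nu)\le2/q_0$ and $d\le C\tau$. Hence $d^2\le2C/q_0$, and the window is quiet for a large constant $q_0$. At most $q_0K$ cells remain. So for $s\in X_K$, the run splits into at most $2q_0K$ quiet windows with endpoints on the grid.

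*Step 2: Cross one window.* Put $r_0=c_1/(4(1+A))$ and $\varrho_0=c_1^2/A^2$. A *partial chart at time $t$* is a closed disc $\bar D(x,\varrho)$ with $x$ real and $\varrho\le\varrho_0$, which satisfies the chart conditions for $\theta_0,\dots,\theta_t$ and on which $\|\theta_t-\theta_t(x)\|\le r_0$. For small $c_1$, the cores of $CA^2$ partial charts at time $0$ cover $[0,1]$.

Take a partial chart at a grid time $t$, and a later grid time $t'=t+m$. Suppose its core contains a point $s_*$ whose run stays in $\Theta$ and is quiet on $[t,t']$. Set
$$y_u(s)=\frac{\theta_{t+u}(s)-\theta_{t+u}(s_*)}r,\qquad U=I-a\nabla^2F_{w(s_*)}(\theta_t(s_*)).$$
Then $U=e^S$ with $S$ real symmetric and $\|S\|\le Ca$. Also $\|y_0\|\le2r_0/r\le1/2$. The recursion of Appendix B holds with
$$f_u(y,s)=r^{-1}\big[\Psi_{t+u}(\theta_{t+u}(s_*)+ry,\,s)-\Psi_{t+u}(\theta_{t+u}(s_*),\,s_*)\big]-Uy .$$
For $\|y\|<10$, all arguments lie within $11r$ of $\theta_t(s_*)$. By (1) and the bound on third derivatives,
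$$m\|f_u\|\le C\tau(\varrho_0/r+r+\nu)\le Cc_1,$$
with $C$ independent of $c_1$. Fix $c_1$ so that this is at most $\varepsilon$ and $11c_1<\min(\rho/2,1)$.

Rescale the disc to the unit disc. Apply Lemma B.2 with $b=r_0/(2r)\ge c/A$ and $\beta\le CA$. Every point of the core whose run is quiet on $[t,t']$ belongs to $X$, since there $\|y_u\|\le\frac12+\frac14+\frac14$. These points are therefore covered by the cores of at most $CA^4$ smaller discs.

On each smaller disc, the new iterates vary by at most $6r\le1$, and $\theta_{t'}$ stays within $r_0$ of its value at the centre. So these discs are partial charts at time $t'$.

*Step 3: Iterate.* Apply Step 2 to every partial chart and every later grid time, for $2q_0K$ generations. Each partial chart has at most $CA^5$ children. By Step 1, every $s\in X_K$ lies in the core of a resulting chart at time $T$. There are at most $A^{CK}$ such charts.

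On a core, Cauchy's estimate gives $\|\partial_s\theta_T\|\le8/(7\varrho)$. The core has length $\varrho/4$, which proves the integral bound. ∎

## Appendix D. Proofs of the Influence Bounds

We use Pólya's inequality [20]: if a real polynomial $Q$ of degree $j\ge1$ has leading coefficient $b$, then $\{x\in\mathbb R:|Q(x)|\le y\}$ has length at most $4(y/|b|)^{1/j}$.

**Proof of Theorem V.1.** Write $\zeta_t=\sigma\xi_t/\sqrt p$, with $\xi\in\mathbb R^{pT}$ standard Gaussian, and regard $\theta_t$ as a function of $\xi$. Put $\varrho_K=\delta2^{-K-1}/\mathcal N_K$.

*Step 1: Control a random direction.* Let $\xi'$ be an independent copy of $\xi$. By Gaussian concentration and the bound on $\sigma$, the event
$$\mathcal G=\Big\{\max_t\sigma^2(\|\xi_t\|^2+\|\xi_t'\|^2)\le p\Big\}$$
has probability at least $1-\delta/4$. Let $Q_{t,j}(\xi,\xi')$ be the $j$-th Taylor coefficient at $0$ of $h\mapsto\theta_t(\xi\cos h+\xi'\sin h)$.

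Call the pair $(\xi,\xi')$ *bad* if $\mathcal G$ fails, or if the run at $\xi$ stays in $\Theta$, has $K$ phases, and satisfies $\|Q_{t,j}\|>\varrho_K^{-j}$ for some $t$ and some $j\ge1$.

On $\mathcal G$, the dither given by $\xi\cos s+\xi'\sin s$ defines an analytic family. Suppose the rotated pair
$$(\xi\cos s+\xi'\sin s,\ -\xi\sin s+\xi'\cos s)$$
is bad. By Theorem IV.2 and Cauchy's estimate, for some $K$ the point $s$ lies in the core of one of the $\mathcal N_K$ charts, and that chart has radius below $2\varrho_K$. Such $s\in[0,1]$ have measure at most $\sum_K\mathcal N_K\varrho_K/2=\delta/4$.

Rotation preserves both $\mathcal G$ and the law of the pair, so a pair is bad with probability at most $\delta/2$. By Markov's inequality, with probability at least $1-\delta$ over $\xi$, the pair is bad with conditional probability at most $1/2$. Fix such a $\xi$ whose run stays in $\Theta$.

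*Step 2: Control every direction.* As a function of $\xi'$, the coefficient $Q_{t,j}$ is a polynomial of degree at most $j$. Its part of degree $j$ is $D^j\theta_t(\xi)[\xi',\dots,\xi']/j!$.

Fix a unit vector $e$. By Fubini's theorem, on some line parallel to $e$ the good points $\xi'$ have Gaussian measure at least $1/2$, and hence length at least $1$. Pólya's inequality, applied to each scalar projection, gives
$$\|D^j\theta_t(\xi)[e,\dots,e]\|/j!\le(4/\varrho_K)^j\qquad(j\ge1).$$
Along a segment from $\xi$, the run equals its Taylor series as long as that series converges and the run remains in $\Theta_{\rho/2}$. For $\|v\|\le c\varrho_K$, the series converges and keeps the run in $\Theta_{\rho/4}$. Therefore
$$\|\theta_t(\xi+v)-\theta_t(\xi)\|\le\frac{8\|v\|}{\varrho_K},\qquad\|\theta_t(\xi+v)-\theta_t(\xi)-D\theta_t(\xi)v\|\le\frac{32\|v\|^2}{\varrho_K^2}.\tag{5}$$

*Step 3: Express deletion as a change of dither.* Put $P_0=\sqrt{pT}/(\sigma\varrho_K)$. By enlarging $C$ in the definition of $P$, we may assume that $P/P_0$ exceeds any given constant.

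Adding vectors $b_t$ with $\|b_t\|\le ax$ after each epoch is a shift of $\xi$ with $\|v\|/\varrho_K\le P_0x$. Its linear response has norm at most $4P_0x$.

Let $\Psi_t(\theta,\epsilon)$ be the epoch map with $w_k=1-\epsilon$. The weight enters one update, with coefficient $\alpha/M=a/n$. Hence
$$\|\partial_\epsilon\Psi_t\|+\|\partial_\epsilon D_\theta\Psi_t\|\le Ca/n,\qquad\|\partial_\epsilon^2\Psi_t\|\le Ca/n^2.\tag{6}$$
The counterfactual run $\theta_{k,t}$ follows the ordinary dynamics with the added vectors
$$b_t=\Psi_t(\theta_{k,t},1)-\Psi_t(\theta_{k,t},0).$$
Induct on $t$, applying (5) to the shift truncated before epoch $t$. This gives $\|\theta_{k,t}-\theta_t\|\le CP_0/n$ and $\|b_t\|\le Ca/n$ for all $t$.

*Step 4: Compare the estimators.* At epoch ends, SGD-IE is the linear response to $\hat b_t=\partial_\epsilon\Psi_t(\theta_t,0)$. So $\|\widehat\Delta_t\|\le CP_0/n$. By (6), $\|b_t-\hat b_t\|\le CaP_0/n^2$. Together with (5), this gives $\|E_k\|\le CP_0^2/n^2$.

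ACC-SGD-IE changes one Jacobian per epoch, by a matrix of norm at most $Ca/n$. It is therefore the linear response to vectors $\tilde b_t$ with $\|\tilde b_t-\hat b_t\|\le Ca\|\widetilde\Delta_t\|/n$. Thus
$$\max_t\|\widetilde\Delta_t-\widehat\Delta_t\|\le\frac{CP_0}n\max_t\|\widetilde\Delta_t\|.$$
Since $CP_0/n\le1/2$, the left side is at most $CP_0^2/n^2$. The event in Step 1 does not depend on $k$, so the bounds hold for all examples. ∎

**Proof of Corollary V.2.** Take $\delta=n^{-\gamma}$. With probability at least $1-\delta$, all $\|\zeta_t\|\le C\sigma\sqrt{\log n}\le A^{-1/2}$. Proposition IV.1 then gives $K\le CA^{3/4}$. For small $c$ we get $A^{CK}\le n^{\gamma/2}$, and hence $P\le n^{(1-\gamma)/2}$. ∎

**Proof of Theorem V.3.** By Proposition IV.1, every run with weights in $[0,2]$ has $O(A^{3/4})$ phases. Let $\mathcal N=\exp(CA^{3/4}\log A)$ be the resulting bound in Theorem IV.2.

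Fix a set $R$ of randomized examples. For independent uniform signs $\epsilon_j$, the weights $1+\cos(\phi_j+s\epsilon_j)$, $j\in R$, form an analytic family. The shifted angles are uniform and independent of the signs, so
$$\mathbb E\Big\|\sum_{j\in R}\epsilon_j\,\partial_{\phi_j}\theta_T\Big\|\le\mathcal N .$$
Comparing second and fourth moments gives $\mathbb E_\epsilon\|\sum\epsilon_jv_j\|\ge(\sum\|v_j\|^2/3)^{1/2}$ for any vectors $v_j$. Hence $\sum_{j\in R}\mathbb E\|\partial_{\phi_j}\theta_T\|\le\sqrt{3|R|}\,\mathcal N$.

Let $\ell_k$ be the length of the curve traced by $\theta_T$ as $w_k=1+\cos\phi$ runs through one period, with the other weights fixed. Then
$$\frac1{|R|}\sum_{k\in R}\mathbb E\,\ell_k\le\frac{2\pi\sqrt3\,\mathcal N}{\sqrt{|R|}}.$$
The length $\ell_k$ does not depend on $w_k$, and $\|\Delta\theta_k\|\le\ell_k$ for every $w_k\in[0,2]$.

Finally, let $R_0$ be the random set of size $q$, and let $k$ be an independent uniform index. Conditionally on $R=R_0\cup\{k\}$, the index $k$ is uniform in $R$, and $\ell_k$ has the law just considered. Since $|R|\ge q$, the theorem follows. ∎

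## Appendix E. Proof of the Lower Bound

A slowly moving clock coordinate activates a chain of planar registers. Each register receives twice the angle of its predecessor. Constants here are absolute, and $o(1)$ refers to $A\to\infty$.

*Step 1: Define the activation profiles.* Put
$$v=A^{-1/2},\quad r=A^{-4},\quad d=10\sqrt{v\log A},\quad J=\lfloor\sqrt A/(2d)\rfloor,\quad h_j=\sqrt A/2+jd .$$
Let $\psi(x)=-\log(1+x^2)$, and for $0\le j\le J$ define
$$\lambda(x)=\frac{e^{(\psi(x+av)-\psi(x))/v}-1}a,\qquad m_j(t)=e^{\psi(avt-h_j)/v}.$$
The function $\lambda$ is holomorphic and bounded on $|\operatorname{Im}x|<1/2$, and $|\lambda|\le2$ on the real line. Moreover,
$$\frac{m_j(t+1)}{m_j(t)}=1+a\lambda(avt-h_j)\in[\tfrac12,2],\qquad e^{-\sqrt A\log(1+A)}\le m_j(t)\le1 .$$

For $1\le j\le J$, *stage $j$* consists of the epochs with $avt-h_j\in[-2.2d,-1.2d)$. These stages are consecutive. They are preceded by an initial stage of budget at least $A/3$, and followed by a final stage. Every stage after the initial one has budget $O(d/v)=o(A)$.

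For $q\in\{2,4\}$ let
$$\omega_{q,j}(t)=\frac{a\,m_{j-1}(t)^q}{Z_{q,j}\,m_j(t+1)},$$
where $Z_{q,j}$ makes the sum over stage $j$ equal to $1$. For $|x|\le4d$,
$$q\psi(x+d)-\psi(x)=\frac{qd^2}{q-1}-(q-1)\Big(x+\frac{qd}{q-1}\Big)^2+O(d^4).$$
For $|x|\ge4d$ the left side is non-positive, because $2(x+d)^2\ge x^2$.

The maximizers $-2d$ and $-4d/3$ of the quadratic lie inside the stage. Outside the stage, the quadratic is at least $0.04d^2$ below its maximum. We have $d^2/v=100\log A$ and $d^4/v=o(1)$. Summing over the epochs within distance $v$ of the maximizer gives $Z_{q,j}\ge c\exp\big(qd^2/((q-1)v)\big)$. Consequently,
$$Z_{q,j}\ge cA^{100},\qquad\omega_{q,j}(t)\le CaA^{-4}\ \text{ outside stage }j.\tag{7}$$

*Step 2: Define the losses.* The parameters are a clock $h\in\mathbb R$ and registers $x_0,\dots,x_J\in\mathbb R^2$, written as complex numbers. Let
$$F=3-vh-\frac12\sum_{j=0}^J\lambda(h-h_j)|x_j|^2-\sum_{j=1}^J\operatorname{Re}\Big[\bar x_jx_{j-1}^2\Big(\frac2{rZ_{2,j}}-\frac{|x_{j-1}|^2}{r^3Z_{4,j}}\Big)\Big].$$
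Take $L(z_1,\cdot)=1+\operatorname{Re}x_0\operatorname{Im}x_0$, and give every other example the loss $(nF-L(z_1,\cdot))/(n-1)$. The training objective is then $F$. Start at $h=0$ and $x_0=rm_0(0)$, with all other registers zero. Then $F(\theta_0)\le4$.

On $\Theta=\{|h|\le\sqrt A+1,\ \|x\|\le1\}$ we have $F\ge1/2$, and all losses are non-negative. In the real coordinates of the registers, $F$ is a polynomial. Its register terms have degree between two and five and bounded coefficients, and they couple only neighbours. So Assumption 1 holds with $\rho=1/4$ and an absolute $G$.

*Step 3: Rescale the dynamics.* At epoch $t$, write $h=avt+rb$ and $x_j=rm_j(t)u_j$. Use the maximum norm on the box $|b|,|u_j|\le10$, which corresponds to a subset of $\Theta$. During stage $j$, the leading part of an update is
$$u_j\leftarrow u_j+2\omega_{2,j}(t)\,u_{j-1}^2-\omega_{4,j}(t)\,u_{j-1}^2|u_{j-1}|^2,$$
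with all other coordinates fixed. In the initial and final stages the leading part is the identity.

The remaining terms, together with their first derivatives, are $O(aA^{-3})$:

- The registers act on $b$ with size $O(aJr)$.
- The clock error acts on each register with size $O(ar)$.
- Register $j$ acts back on register $j-1$ with size $O(a/Z_{2,j}+a/Z_{4,j})$.
- Transfers outside their stage are bounded by (7).
- The dither contributes at most $a\|\zeta_t\|/(r\min m_j)$.

Deleting example $1$ adds a further term of size $O(a/n)=O(aA^{-3})$.

Within a stage, the Lipschitz constants of the leading maps have a bounded product. So, up to $O(A^{-2})$ in value and derivative, stage $j$ is the map
$$u_j\leftarrow u_j+\Pi(u_{j-1}),\qquad\Pi(u)=u^2(2-|u|^2).$$
Near the unit circle, $\Pi$ doubles the argument and $|\Pi(u)|=1-(1-|u|^2)^2$.

There are at most $A$ stages. By induction, $b=O(1/A)$ and $u_0=1+O(1/A)$ throughout. For $j\ge1$, we have $u_j=O(1/A)$ before stage $j$ and $|u_j|=1+O(1/A)$ after it. Both the recorded and the counterfactual runs therefore stay in the box, and $\|\Delta\theta_1\|\le Cr\sqrt J\le1$.

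*Step 4: Propagate the estimates.* Let $\xi$ denote either estimator in the rescaled coordinates. It is propagated by the Jacobians above. The ACC-SGD-IE correction changes them by $O(a/n)$, which is within the error already allowed. Each epoch also adds
$$\frac an\cdot\frac{m_0(t)}{m_0(t+1)}\,\mathrm i\,\bar u_0$$
to the component $\xi_0$.

Let $y_j=\operatorname{Im}(\xi_j/u_j)$ at the end of stage $j$, counting the initial stage as stage $0$. The initial stage gives $|y_0|\ge cA/n$, and establishes the case $j=0$ of
$$\|\xi\|_\infty\le2|y_j|,\qquad|\xi_l|\le|y_j|/100\ \text{ for }l>j.\tag{8}$$
The forcing in any later stage contributes $o(A/n)=o(|y_0|)$.

Assume (8) and $|y_j|\ge|y_0|$. The radial derivative of $\Pi$ at $u_j$ is $O(1/A)$. So after stage $j+1$,
$$|\xi_{j+1}-2\mathrm i\,y_ju_{j+1}|\le(0.01+o(1))|y_j|,$$
and every other component has changed by $o(|y_j|)$. Hence $|y_{j+1}|\ge1.9|y_j|$, and (8) holds for $j+1$.

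The final stage changes $\xi$ by $o(|y_J|)$. In the original coordinates, either estimate therefore has norm at least
$$c\,r\,e^{-\sqrt A\log(1+A)}\,1.9^J\,\frac An\ \ge\ \frac1n\exp\Big(\frac{cA^{3/4}}{\sqrt{\log A}}\Big).$$
Subtracting $\|\Delta\theta_1\|\le1$ proves Theorem V.4. ∎
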